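\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Optimal Harvesting of an Unobserved Stochastic Logistic Population Using Records of Tempered Stable Restocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A logistic population is driven by white noise of intensity $\tau^2$ and by one-sided tempered stable jumps of index $\beta$ and scale $\sigma$, which represent restocking. We ask how much can be harvested by a manager who never measures the population but may consult the restocking record. Let $m>\tau^2/2$ be the mean growth rate and $b$ the competition coefficient. With the complete record, the optimal long-run yield is at most $(m-\tau^2/2)^2/(4b)$. Equality holds if and only if the mean restocking rate is at most $(m-\tau^2/2)/2$. In particular, without jumps no deterministic timetable beats constant effort. For $1<\beta<2$ and an intrinsic growth rate above $\tau^2/2$, the shortfall from the bound is asymptotic to an explicit multiple of $\sigma^{2\beta/(\beta-1)}$ as $\sigma\to0$. Suppose instead that only large jumps, or none, are recorded, and that the unrecorded noise lowers the logarithmic growth rate by $\kappa$. Then the optimal yield is $(m-\kappa)^2/(4b)$, provided that $m-\kappa\ge60\kappa$ and the recorded restocking rate is at most $(m-\kappa)/2$.
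\end{abstract}

\end{frontmatter}

\section{Introduction}

Work on the long-run harvesting of a randomly fluctuating logistic population mostly makes one of two assumptions about the manager. In the first, the effort is a constant, and its best value is read off the stationary distribution \cite{BM,BB}. In the second, the manager sees the population at every instant. For diffusion models the optimal policy is then of threshold type, whether the harvesting rate is bounded \cite{HNUW}, unbounded \cite{AH} or subject to quotas \cite{EMS}.

Deng and Zhang \cite{DZ} recently treated constant effort $h$ for the model
\begin{equation}\label{model}
\dd x(t)=x(t)[a-h-bx(t)]\,\dd t+\tau x(t)\,\dd B(t)+\sigma x(t-)\,\dd L(t).
\end{equation}
Here $B$ is a standard Brownian motion and
\[
\dd L(t)=\int_0^\infty z\,\widetilde N(\dd t,\dd z)+\int_1^\infty z\,\nu(\dd z)\,\dd t,\qquad
\nu(\dd z)=\frac{e^{-\lambda z}}{z^{1+\beta}}\,\dd z,
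\]
where $N$ is an independent Poisson measure with intensity $\dd t\,\nu(\dd z)$ and $\widetilde N$ is its compensated version. We take $a,b,\lambda>0$, $0<\beta<2$ and $\tau,\sigma\ge0$. They found that the best constant effort is $A/2$ and yields $A^2/(4b)$, where $A>0$ is the logarithmic growth rate of a rare, unharvested population.

The jumps in \cite{DZ} stand for restocking. Unlike weather or disease, restocking is a human action and leaves a record. This suggests a manager between the two usual ones, who knows the jumps but not $B$, and who uses neither surveys nor catch data to estimate $x$. We say that the manager has the \emph{record of level} $r\in[0,\infty]$ if the times and sizes of the past jumps with $z>r$ are known. Level $0$ is the complete record. At level $\infty$ nothing is known, and a strategy is a deterministic \emph{timetable}, which may include closed seasons and pulses. Let $Y_r$ be the optimal long-run yield at level $r$. We address three questions.
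\begin{enumerate}
\item What is the complete record worth?
\item How does its value depend on the stability index $\beta$?
\item Could a timetable alone improve on constant effort?
\end{enumerate}

To state the answers, put $D=\tau^2/2$, $j(z)=\ln(1+\sigma z)$ and
\begin{equation}\label{const}
\begin{aligned}
m&=a+\int_1^\infty\sigma z\,\nu(\dd z),&\qquad
\kappa_r&=D+\int_0^r[\sigma z-j(z)]\,\nu(\dd z),\\
A_r&=m-\kappa_r,&
\mu_r&=\int_r^\infty\sigma z\,\nu(\dd z).
\end{aligned}
\end{equation}
Thus $m$ is the mean growth rate, $\kappa_r$ is the loss of logarithmic growth caused by the unrecorded noise, $\mu_r$ is the mean rate of recorded restocking, and $A_\infty=A$.

If $A_0>0$, then $Y_0\le A_0^2/(4b)$, with equality exactly when $\mu_0\le A_0/2$ (Theorem 4.1). For $\sigma>0$ this condition forces $\beta<1$. For $1<\beta<2$ and $a>D$, we find the exact asymptotics of the shortfall as $\sigma\to0$ (Theorem 4.2). For $r>0$ we prove that $Y_r=A_r^2/(4b)$ if $A_r\ge60\kappa_r$ and $\mu_r\le A_r/2$. Hence the answer to the third question is negative when $A\ge60\kappa_\infty$. It is also negative for every $A>0$ when $\sigma=0$.

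For deterministic models, Braverman and Mamdani \cite{BrM} showed that pulse harvesting cannot outperform continuous harvesting. In the deterministic logistic case this follows from the bound $m^2/(4b)$ on production. With noise that bound remains valid \cite{HNUW}, but constant effort no longer attains it, and feedback does strictly better than constant effort. A sharp bound must therefore use what the manager does not know. Maximum principles are available for partially observed problems with jumps \cite{QYCZ}. We have not, however, found the value of the present problem in the literature, even for timetables with $\sigma=0$.

Section 2 proves the bound for the complete record (Theorem 2.1). It uses de Bruijn's identity and the Cram\'er--Rao inequality \cite{Stam,Barron}, and the entropy balance behind it is familiar from driven Langevin systems \cite{Seifert}. Section 3 treats unrecorded jumps by a coupling (Theorem 3.1). Section 4 derives the optimal yields, Section 5 evaluates them in examples, and Section 6 discusses the results and the cases left open.

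\section{Yield Bound under a Complete Record}

Let
\[
X(t)=At+\tau B(t)+\int_0^t\!\!\int_0^\infty j(z)\,\widetilde N(\dd s,\dd z).
\]
A \emph{strategy} is a cumulative effort $H$: a finite, nondecreasing, right-continuous process with $H(0)=0$. Let $\mathcal H_r$ be the set of strategies adapted to the augmented filtration generated by $N$ restricted to $z>r$. Fix $x_0>0$. The population and the cumulative catch are
\begin{align}
x(t)&=\frac{e^{X(t)-H(t)}}{x_0^{-1}+b\int_0^te^{X(s)-H(s)}\,\dd s},\label{sol}\\
C(T)&=\int_0^Tx(t)\,\dd H^c(t)+\sum_{t\le T}x(t)\big(e^{\Delta H(t)}-1\big),\notag
\end{align}
where $H^c$ is the continuous part of $H$. A pulse $\Delta H$ thus removes the fraction $1-e^{-\Delta H}$ of the stock, after any simultaneous restocking. It\^o's formula gives
\begin{equation}\label{sde}
\dd x=x(m-bx)\,\dd t+\tau x\,\dd B+x(t-)\int_0^\infty\sigma z\,\widetilde N(\dd t,\dd z)-\dd C,
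\end{equation}
which is \eqref{model} when $H(t)=ht$. Define
\[
Y(H)=\limsup_{T\to\infty}\frac{\E C(T)}{T},\qquad Y_r=\sup_{H\in\mathcal H_r}Y(H).
\]
Replacing $x$ by $bx$ multiplies all yields by $b$. \emph{We therefore take $b=1$ in Sections 2 and 3, and in the lemmas and proofs of Section 4.} Write $f(x)=mx-x^2$.

When a level $r$ with $A_r>0$ has been fixed, we put $g=A_r/2$ and $c=g+\kappa_r$, so that $m=g+c$. We extend the noises to negative times and set
\begin{equation}\label{stat}
\Xi(t)=gt+\tau B(t)+\int_0^t\!\!\int_0^rj(z)\,\widetilde N(\dd s,\dd z),\qquad
\bar x(t)=\frac{e^{\Xi(t)}}{\int_{-\infty}^te^{\Xi(s)}\,\dd s}.
\end{equation}
The process $\bar x$ is stationary and independent of the record. It solves $\dd\bar x=\bar x(c-\bar x)\,\dd t+\bar x(t-)\,\dd M$, where $M$ is a square-integrable L\'evy martingale.

\begin{lemma}
For every $p\ge1$, the moments $\E x(t)^p$ and $\E\bar x(t)^p$ are bounded uniformly in $t\ge0$, in $H$, and in $\sigma$ on bounded sets. Moreover,
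\begin{gather}
\E C(T)=x_0-\E x(T)+\int_0^T\E f(x(t))\,\dd t,\label{balance}\\
\E\bar x=g,\qquad \E\bar x^2=gc,\qquad \E f(\bar x)=g^2.\label{mom}
\end{gather}
\end{lemma}

\begin{proof}[\bf Proof of Lemma 2.1]
By \eqref{sol}, $x(t)\le x_0e^{X(t)}$. For $t\ge1$, the monotonicity of $H$ and Jensen's inequality give
\[
x(t)\le\Big(\int_{t-1}^te^{X(s)-X(t)}\,\dd s\Big)^{-1}\le\int_{t-1}^te^{X(t)-X(s)}\,\dd s.
\]
The last bound also holds for $\bar x$, with $\Xi$ in place of $X$. Because $\lambda>0$, the variables $e^{X(1)}$ and $e^{\Xi(1)}$ have all moments, and the first claim follows. The stochastic integrals in \eqref{sde} are therefore martingales, which gives \eqref{balance}.

Next, $\ln\bar x(1)-\ln\bar x(0)=\Xi(1)-\int_0^1\bar x\,\dd t$. An integrable difference of two identically distributed variables has mean zero, so $\E\bar x=g$. Finally, stationarity gives $\E[\bar x(c-\bar x)]=0$.
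\end{proof}

\begin{lemma}
Let $G$ be a deterministic c\`adl\`ag function with $G(0)=0$. Put $W=G+\tau B$ and
\[
x(t)=\frac{e^{W(t)}}{x_0^{-1}+\int_0^te^{W(s)}\,\dd s},\qquad \ell_k(t)=\E x(t)^k.
\]
Then, for $g\in\mathbb R$, $T\ge1$ and $k=0,1,2$,
\begin{multline}\label{ent}
\int_1^T\frac{[\ell_{k+1}-(g+kD)\ell_k]^2}{\ell_{2k}}\,\dd t\\
\le\int_0^T\big[g^2-(2g+D)\ell_1+\ell_2\big]\,\dd t+2D\int_0^1\ell_1\,\dd t+\frac D2\ln T.
\end{multline}
\end{lemma}

\begin{proof}[\bf Proof of Lemma 2.2]
For $D=0$ this is the Cauchy--Schwarz inequality, so let $D>0$. Write $S(\cdot)$ for differential entropy and $I(\cdot)$ for Fisher information. We use the following facts about a variable $y$ of finite variance \cite{Stam,Barron}. First,
\[
S(y)\le\tfrac12\ln(2\pi e\operatorname{Var}y),\qquad I(y)\ge1/\operatorname{Var}y.
\]
Second, if $\gamma$ is an independent standard normal variable and $s>0$, then
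\[
S(y+\sqrt s\,\gamma)\ge S(y),\qquad \frac{\dd}{\dd s}S(y+\sqrt s\,\gamma)=\frac12I(y+\sqrt s\,\gamma).
\]

We let competition act only at the times $t_i=i/n$. For $t\in(t_i,t_{i+1}]$ define
\[
x_n(t)=\frac{e^{W(t)}}{x_0^{-1}+n^{-1}\sum_{l=1}^ie^{W(t_l)}},\qquad y_n(t)=\ln x_n(t).
\]
Then $y_n(t_1)$ is normal with variance $\tau^2/n$. For $i\ge1$ and $t\in(t_i,t_{i+1}]$,
\[
y_n(t)=\Psi(y_n(t_i))+W(t)-W(t_i),\qquad \Psi(y)=y-\ln(1+e^y/n).
\]
Since $\Psi'(y)=(1+e^y/n)^{-1}\in(0,1)$, the map $\Psi$ does not increase variance. Hence $\operatorname{Var}y_n(t)\le\tau^2t$. Applying $\Psi$ at time $t_i$ lowers the entropy by
\[
\E\ln\big(1+x_n(t_i)/n\big)\le\E x_n(t_i)/n.
\]
The deterministic increments of $G$ do not affect the entropy. Writing $I_n(t)=I(y_n(t))$ and summing over the intervals, we obtain
\[
D\int_{1/n}^TI_n\,\dd t-\frac1n\sum_{0<t_i<T}\E x_n(t_i)\le S(y_n(T))-S(y_n(t_1))\le\frac12\ln(nT).
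\]
As $DI_n(t)\ge1/(2t)$ on $[1/n,1]$, it follows that
\begin{equation}\label{fisher}
D\int_1^TI_n\,\dd t\le\frac1n\sum_{0<t_i<T}\E x_n(t_i)+\frac12\ln T.
\end{equation}

Let $p$ be the density of $y_n(t)$ and put $\mathsf s=(p'/p)(y_n(t))$. The density $p$ is a Gaussian convolution with exponential moments, so integration by parts gives $\E[\mathsf s\,x_n^k]=-k\,\E x_n^k$. Apply the Cauchy--Schwarz inequality to $x_n^k$ and $x_n-g+D\mathsf s$:
\[
\frac{[\E x_n^{k+1}-(g+kD)\E x_n^k]^2}{\E x_n^{2k}}\le\E(x_n-g)^2-2D\,\E x_n+D^2I_n.
\]
Integrate over $[1,T]$ and use \eqref{fisher}. As $n\to\infty$, $x_n\to x$ uniformly on $[0,T]$ almost surely, and $x_n\le x_0\exp(\sup_{[0,T]}W)$. All moments therefore converge uniformly on $[0,T]$. So the left side of \eqref{ent} is at most
\[
\int_1^T\big[\E(x-g)^2-2D\ell_1\big]\,\dd t+D\int_0^T\ell_1\,\dd t+\frac D2\ln T.
\]
Adding $\int_0^1\E(x-g)^2\,\dd t\ge0$ gives the right side of \eqref{ent}.
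\end{proof}

\begin{theorem}
Let $A_0>0$ and $g=A_0/2$. For $H\in\mathcal H_0$ put $\ell_k(t)=\E[x(t)^k\mid N]$. There is a constant $K$, independent of $H$, such that for $T\ge1$ and $k=0,1,2$,
\begin{equation}\label{bound0}
\E C(T)+\E\int_1^T\frac{[\ell_{k+1}-(g+kD)\ell_k]^2}{\ell_{2k}}\,\dd t\le g^2T+K(1+\ln T).
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof of Theorem 2.1]
The process $G=X-\tau B-H$ is a function of $N$, which is independent of $B$. Apply Lemma 2.2 conditionally on $N$ and take expectations. Since $2g+D=m$, the first integrand on the right of \eqref{ent} has mean $g^2-\E f(x(t))$. The claim now follows from Lemma 2.1.
\end{proof}

\section{Yield Bound under an Incomplete Record}

The argument of Section 2 needs the unrecorded noise to be Gaussian. When that noise contains jumps, we compare $x$ with the product of $\bar x$ and a factor known to the manager. The comparison rests on the following inequality.

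\begin{lemma}
Let $\xi>0$ be a random variable with
\begin{equation}\label{xi}
\tfrac{30}{31}\le\E\xi=\E\xi^2\le1,\qquad \E\xi^{-1}\le\tfrac{31}{29},\qquad \E\xi^{-2}\le\tfrac{961}{812}.
\end{equation}
For $\varepsilon,P>-1$ put
\begin{gather*}
u=\frac{P-\varepsilon}{2+P+\varepsilon},\qquad q=P^2+2u^2(1+P),\\
\mathcal R(\xi,\varepsilon,P)=-\xi^2q+\varepsilon(1-\xi)\,[u+\xi u(2+u)].
\end{gather*}
Then, for every fixed $\varepsilon>-1$,
\[
\E\sup_{P>-1}\mathcal R(\xi,\varepsilon,P)\le-\frac1{40}\Big(\frac{\varepsilon}{2+\varepsilon}\Big)^2.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma 3.1]
Note that $|u|<1$.

\emph{Case $\varepsilon\le0$.} We first show that
\begin{equation}\label{q1}
q\ge\tfrac14\varepsilon^2+\tfrac23u^2.
\end{equation}
If $u\le0$, then $P\le\varepsilon\le0$, so
\[
q-\tfrac14\varepsilon^2\ge\tfrac34P^2+2u^2P+2u^2\ge2u^2-\tfrac43u^4\ge\tfrac23u^2.
\]
If $u\ge0$, we use the identities
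\[
q=(P+u^2)^2+u^2(2-u^2),\qquad \varepsilon=\frac{1-u}{1+u}(P+u^2)-u(2-u).
\]
The second gives $\varepsilon^2\le4(P+u^2)^2+\frac43u^2(2-u)^2$. Hence
\[
q-\tfrac14\varepsilon^2\ge u^2\big[\tfrac23+\tfrac43u(1-u)\big],
\]
which proves \eqref{q1}. Maximizing over $|u|$, we now find
\begin{align*}
\mathcal R&\le-\xi^2\big(\tfrac14\varepsilon^2+\tfrac23u^2\big)+|\varepsilon u|\,|1-\xi|(1+3\xi)\\
&\le\varepsilon^2\Big[\tfrac38\big(\xi^{-1}+2-3\xi\big)^2-\tfrac14\xi^2\Big].
\end{align*}
By \eqref{xi},
\[
\E(\xi^{-1}+2-3\xi)^2=\E\xi^{-2}+4\,\E\xi^{-1}-2-3\,\E\xi<0.56.
\]
The bracket therefore has mean less than $0.21-\frac{30}{124}<-\frac1{40}$. Since $2+\varepsilon>1$, the claim follows.

\emph{Case $\varepsilon>0$.} Put $u_0=-\varepsilon/(2+\varepsilon)$, so that
\begin{equation}\label{u0}
(2+\varepsilon)(u-u_0)=P(1-u).
\end{equation}
We first show that $q\ge\frac12(u_0^2+P^2)$, that is, $P^2+4u^2(1+P)\ge u_0^2$. If $P\le0$, then $u\le u_0<0$, and the left side is at least $u^2(2+P)^2\ge u_0^2$. If $P\ge0$, then
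\[
0\le u-u_0\le\frac{P(1-u_0)}{2+\varepsilon}=\frac{2(1+\varepsilon)}{(2+\varepsilon)^2}\,P\le\frac P2,
\]
so $u_0^2\le2u^2+P^2/2$, which suffices.

Let $\mathcal R_0=\varepsilon(1-\xi)[u_0+\xi u_0(2+u_0)]$. It does not depend on $P$, and $\E\mathcal R_0=\varepsilon u_0(1-\E\xi)\le0$. By \eqref{u0},
\[
\mathcal R-\mathcal R_0=-\xi^2q-u_0P(1-\xi)(1-u)\,[1+\xi(2+u+u_0)].
\]
We have $0\le1-u\le2$ and $0\le(1-u)(2+u+u_0)\le\frac94$. Therefore
\begin{align*}
\mathcal R-\mathcal R_0&\le-\tfrac12\xi^2(u_0^2+P^2)+|u_0P|\,|1-\xi|\big(2+\tfrac94\xi\big)\\
&\le\tfrac12u_0^2\Big[\big(2\xi^{-1}+\tfrac14-\tfrac94\xi\big)^2-\xi^2\Big].
\end{align*}
The last bracket has mean $4\,\E\xi^{-2}+\E\xi^{-1}-\frac{143}{16}+\frac{47}{16}\E\xi<-0.19$.
\end{proof}

Whenever $\mu_r<\infty$, define
\begin{equation}\label{Hr}
H_r(t)=\Big(\frac{A_r}2-\mu_r\Big)t+\int_0^t\!\!\int_r^\infty j(z)\,N(\dd s,\dd z).
\end{equation}
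By \eqref{const}, $X-H_r=\Xi$. The process $H_r$ is a strategy exactly when $\mu_r\le A_r/2$. It then applies the constant effort $A_r/2-\mu_r$ and, at each recorded restocking, harvests the amount just added.

\begin{theorem}
Let $0<r\le\infty$, $A_r\ge60\kappa_r$ and $H\in\mathcal H_r$. Put $G=H_r-H$ and
\[
\theta(t)=\frac{e^{G(t)+ct}}{1+c\int_0^te^{G(s)+cs}\,\dd s}.
\]
There is a constant $K$, independent of $H$, such that for all $T\ge0$,
\begin{equation}\label{boundr}
\E C(T)+\frac{c^2}{40}\,\E\int_0^T\Big(\frac{\theta-1}{\theta+1}\Big)^2\dd t\le g^2T+K.
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof of Theorem 3.1]
Write $\kappa=\kappa_r$. Then $g\ge30\kappa$, and $g>0$ because $m>0$. We first verify \eqref{xi} for $\xi=\bar x/c$. By \eqref{mom}, $\E\xi=\E\xi^2=g/c$. The jumps are positive, so for $p>0$,
\[
e^{-pj}-1+pj\le\tfrac12p^2j^2\le p^2(e^j-1-j).
\]
Hence $\E e^{-p\,\Xi(t)}\le e^{-p(g-p\kappa)t}$ for $t\ge0$. Integrating in \eqref{stat}, and using the independence of increments for the second moment, we get
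\[
\E\bar x^{-1}\le\frac1{g-\kappa},\qquad \E\bar x^{-2}\le\frac1{(g-\kappa)(g-2\kappa)}.
\]
These bounds imply \eqref{xi}.

The process $\theta$ has all moments, is a function of the record, and satisfies
\begin{equation}\label{theta}
\ln\theta(t)=G(t)-c\int_0^t(\theta-1)\,\dd s.
\end{equation}
Put $\varepsilon=\theta-1$, $P=x/\bar x-1$ and $\rho=x/(\theta\bar x)$. The variable $u$ of Lemma 3.1 is then $(\rho-1)/(\rho+1)$. Since $X-H=\Xi+G$, both the noise and the control cancel in $\rho$. Thus $\rho$ is absolutely continuous, and
\[
\frac{\dd}{\dd t}\ln\rho=\bar x-x+c(\theta-1)=c(\varepsilon-\xi P).
\]
Consider the Lyapunov function
\[
V=2c\ln(1+\rho)-\kappa\ln\rho-2\bar xu.
\]
It satisfies $V\ge-2\bar x$, and $V(0)$ is integrable. Its derivative with respect to $\ln\rho$ is $g+cu-c\xi(1-u^2)$. So $V$ is the sum of a martingale and the integral of
\[
\mathcal LV=c(\varepsilon-\xi P)\big[g-c\xi+cu(1+\xi u)\big]-2c^2u\,\xi(1-\xi).
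\]
All terms here are integrable by Lemma 2.1, because $c\xi P=x-\bar x$. We also have
\[
f(x)-f(\bar x)=c\xi P(g+c-2c\xi)-c^2\xi^2P^2.
\]
Add the last two identities and use $P-\varepsilon=u(2+P+\varepsilon)$. The result is
\begin{equation}\label{key}
f(x)+\mathcal LV=f(\bar x)+c\varepsilon(g-\bar x)+\varepsilon\bar x(c-\bar x)+c^2\,\mathcal R(\xi,\varepsilon,P).
\end{equation}
Indeed, both sides of \eqref{key}, less the first three terms on the right, equal $c^2$ times
\[
\varepsilon u+\varepsilon u(1+u)\,\xi-\big[P^2+u(P+\varepsilon)+u^2P\big]\xi^2.
\]

Now $\varepsilon(t)$ is independent of $\bar x(t)$. By \eqref{mom}, the first term on the right of \eqref{key} has mean $g^2$, and the next two have mean zero. Lemma 3.1, applied conditionally on $\varepsilon(t)$, bounds the mean of the last term. Integrating over $[0,T]$ and using \eqref{balance}, we obtain \eqref{boundr} with $K=x_0+\E V(0)+2g$.
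\end{proof}

\section{Optimal Harvesting}

We first describe the strategies in $\mathcal H_0$ that nearly attain the bound of Theorem 2.1. In the notation of that theorem, put
\[
U=\ln\frac{\ell_2}{(g+D)\ell_1},\qquad Z(t)=X(t)-\tau B(t)-gt.
\]
The L\'evy process $Z$ has generator
\[
\mathcal AF(y)=(A-g)F'(y)+\int_0^\infty\big[F(y+j(z))-F(y)-j(z)F'(y)\big]\,\nu(\dd z).
\]
Given $H$ and $T>1$, evaluate all processes at an independent time uniform on $[1,T]$, and write $\langle\cdot\rangle$ for the resulting expectation. Let
\[
d=\frac{g^2T+K(1+\ln T)-\E C(T)}{T-1}.
\]

\begin{lemma}
Consider a sequence of triples $(\sigma,H,T)$, with $H\in\mathcal H_0$, along which $\sigma$ is bounded, $g\to g_0>0$, $T\to\infty$ and $d\to0$. Then $\ell_2\to g_0(g_0+D)$ and $U\to0$ in probability, and
\begin{equation}\label{Ud}
\big\langle\ell_2(1-e^{-U})^2\big\rangle\le d.
\end{equation}
Moreover, uniformly over nondecreasing $F\in C_b^2(\mathbb R)$,
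\begin{equation}\label{AF}
\langle\mathcal AF(U)\rangle\ge-o(1)\big(\|F\|_\infty+\|F'\|_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof of Lemma 4.1]
Inequality \eqref{Ud} is \eqref{bound0} with $k=1$. By \eqref{bound0} and Lemma 2.1, for $k=0,1,2$,
\[
\big\langle|\ell_{k+1}-(g+kD)\ell_k|\big\rangle\le\big(d\,\langle\ell_{2k}\rangle\big)^{1/2}\to0.
\]
Hence $\ell_1\to g_0$, $\ell_2/\ell_1\to g_0+D$ and $\ell_3/\ell_2\to g_0+2D$ in probability.

Let $G=X-\tau B-H$. Conditionally on $N$, It\^o's formula for $e^{-kG}x^k$ shows that $e^{-kG}\ell_k$ has derivative $e^{-kG}(k^2D\ell_k-k\ell_{k+1})$. Taking $k=1,2$ gives
\[
U(t)=U(0)+Z(t)-H(t)+\int_0^t\delta\,\dd s,\qquad \delta=g+3D-\frac{2\ell_3}{\ell_2}+\frac{\ell_2}{\ell_1}.
\]
By the first paragraph, $\delta\to0$ in probability. Also $\delta\le g+3D$, because $\ell_2^2\le\ell_1\ell_3$. Thus $\langle\delta^+\rangle\to0$. Harvesting can only decrease $F(U)$, so It\^o's formula yields
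\[
-\frac{2\|F\|_\infty}{T-1}\le\langle\mathcal AF(U)\rangle+\|F'\|_\infty\langle\delta^+\rangle,
\]
which proves \eqref{AF}.
\end{proof}

\begin{theorem}
The following statements hold for model \eqref{sde}.
\begin{enumerate}[label=(\roman*)]
\item Let $A_0>0$. Then
\[
Y_0\le\frac{A_0^2}{4b},
\]
with equality if and only if $\mu_0\le A_0/2$. In that case $H_0$ is optimal. For $\sigma>0$ the condition means that $\beta<1$ and $\sigma\Gamma(1-\beta)\lambda^{\beta-1}\le A_0/2$.
\item Let $0<r\le\infty$ and $A_r\ge60\kappa_r$. Then $Y_r\le A_r^2/(4b)$. If also $\mu_r\le A_r/2$, then equality holds and $H_r$ is optimal.
\item Suppose that $A\ge60\kappa_\infty$, or that $\sigma=0$ and $A>0$. Then the constant effort $A/2$ is optimal among all timetables. If $A\ge60\kappa_\infty$, every other timetable with periodic increments has a strictly smaller yield.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof of Theorem 4.1]
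The upper bounds follow from Theorems 2.1 and 3.1.

Suppose that $\mu_r\le A_r/2$, and use the strategy $H_r$. Since $X-H_r=\Xi$, the fractions in \eqref{sol} and \eqref{stat} have the same numerator. Their denominators differ by a constant and tend to infinity. Hence $x(t)/\bar x(t)\to1$ almost surely. By Lemma 2.1, $\E f(x(t))\to g^2$, and so $Y(H_r)=g^2$. This proves (ii) and the sufficiency in (i).

For the necessity, suppose that $Y_0=g^2$. Keeping $\sigma$ fixed, we can choose a sequence $(H,T)$ with $T\to\infty$ and $d\to0$. Take $F(y)=s\tanh(y/s)$ with $s>0$. The function $\mathcal AF$ is bounded and continuous, so Lemma 4.1 gives $\mathcal AF(0)\ge0$. That is,
\[
\int_0^\infty\big[j(z)-s\tanh(j(z)/s)\big]\,\nu(\dd z)\le A-g.
\]
Letting $s\downarrow0$, Fatou's lemma gives $\int j\,\dd\nu\le A-g$. Therefore
\[
\mu_0=\int j\,\dd\nu+A_0-A\le A_0-g=A_0/2.
\]

The first claim of (iii) is (ii) with $r=\infty$, or (i) with $\sigma=0$. For the second, let $H$ be an optimal timetable with $H(t+p)=H(t)+H(p)$ for all $t\ge0$. Here $G(t)=gt-H(t)$, and the definition of $\theta$ gives $\theta\le(g+c)/c$. By \eqref{boundr},
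\[
\liminf_{T\to\infty}\frac1T\int_0^T(\theta-1)^2\,\dd t=0.
\]
So along a sequence of integers $n$, $\theta(2np+\cdot)\to1$ in $L^2(0,2p)$ and almost everywhere. By \eqref{theta} and periodicity, $G(t)=G(s)$ for almost all $s,t\in(0,2p)$. Right continuity gives $G=0$ on $[0,2p)$, and thus $H(t)=gt$ for all $t$.
\end{proof}

For $\sigma>0$ and $\beta\ge1$ the jumps have infinite variation, and the bound in (i) is strict. To measure the shortfall we need a lemma about the stable limit. Its test functions come from the Wiener--Hopf factorization of $s^\beta-s$, a standard device in optimal stopping for L\'evy processes \cite{Kyp}.

\begin{lemma}
Let $1<\beta<2$ and
\[
\mathcal B\varphi(y)=\varphi(y)+\frac1{\beta\,\Gamma(-\beta)}\int_0^\infty[\varphi(y+v)-\varphi(y)]\,v^{-\beta}\,\dd v.
\]
If a probability measure $\varpi$ on $\mathbb R$ satisfies $\int\mathcal B\varphi\,\dd\varpi\ge0$ for all nonnegative $\varphi\in C_c^\infty$, then $\int y^2\,\varpi(\dd y)\ge1$.
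\end{lemma}

\begin{proof}[\bf Proof of Lemma 4.2]
We may assume that the second moment is finite. By cutting off and dominated convergence, the hypothesis extends to smooth $\varphi\ge0$ with $\varphi$ and $\varphi'$ bounded. Put $\alpha=\beta-1$. The function
\[
\frac{s^\alpha-1}{s-1}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{t^\alpha\,\dd t}{(1+t)(s+t)}
\]
is a Stieltjes function. If $\psi\ne0$ is a Stieltjes function, so is $1/(s\psi(s))$ \cite[Theorems 6.2 and 7.3]{SSV}. Hence $(1-s)/[s(1-s^\alpha)]$ is a Stieltjes function. It vanishes at infinity, so it is the Laplace transform of a nonnegative, nonincreasing, locally integrable function $w$.

For nonnegative $\chi\in C_c^\infty$, put $\varphi(y)=\int_0^\infty\chi(y+v)w(v)\,\dd v$. This is an admissible test function, and it vanishes for large $y$. Write $\widehat\varphi(s)=\int_{\mathbb R}e^{sy}\varphi(y)\,\dd y$ for $s>0$. Then
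\[
\widehat{\mathcal B\varphi}(s)=(1-s^\alpha)\,\widehat\varphi(s)=(s^{-1}-1)\,\widehat\chi(s),
\]
so $\mathcal B\varphi(y)=\int_y^\infty\chi(v)\,\dd v-\chi(y)$. Let $\chi(y)$ increase to $2(1-y)^+$. The hypothesis then gives
\[
0\le\int(y^2-1)\mathbf 1_{\{y\le1\}}\,\varpi(\dd y)\le\int(y^2-1)\,\varpi(\dd y).\qedhere
\]
\end{proof}

\begin{theorem}
Let $1<\beta<2$ and $a>D$. As $\sigma\downarrow0$ with $a,b,\tau,\beta,\lambda$ fixed,
\begin{equation}\label{asym}
\frac{A_0^2}{4b}-Y_0\ \sim\ \frac{a^2-D^2}{4b}\left(\frac{2\,\Gamma(-\beta)\,\sigma^\beta}{a-D}\right)^{2/(\beta-1)}.
\end{equation}
The same relation holds with $Y_0$ replaced by the yield of the strategy $H(t)=\sup_{0\le s\le t}Z(s)$, which belongs to $\mathcal H_0$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem 4.2]
Take $r=0$ and put
\[
g_0=\frac{a-D}2,\qquad \eta=\Big(\frac{\Gamma(-\beta)\sigma^\beta}{g_0}\Big)^{1/(\beta-1)}.
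\]
Then $g\to g_0$, $A-g\to g_0$ and $\eta/\sigma\to0$. We must show that $g^2-Y_0\sim g_0(g_0+D)\eta^2$. Under the substitution $z=\eta v/\sigma$,
\begin{equation}\label{scale}
\frac{\eta}{g_0}\,\nu(\dd z)=\frac{e^{-\lambda\eta v/\sigma}\,\dd v}{\Gamma(-\beta)\,v^{1+\beta}},\qquad
\frac{j(z)}\eta=\frac{\ln(1+\eta v)}\eta\ \uparrow\ v.
\end{equation}

\emph{Step 1: the yield of the stated strategy.} For small $\sigma$, $Z$ has positive mean, has no negative jumps, and is not monotone. The stationary process $Q(t)=\sup_{s\le t}Z(s)-Z(t)$ therefore has an exponential law. Its rate $\vartheta$ is the positive root of $\E e^{-\vartheta Z(1)}=1$ \cite[Section 8.1]{Kyp}. By \eqref{scale},
\[
\frac\eta{g_0}\ln\E e^{-sZ(1)/\eta}\to s^\beta-s\qquad(s>0),
\]
so $\eta\vartheta\to1$.

We have $Q(t)=\max\{Q(0),H(t)\}-Z(t)$ for $t\ge0$. Hence $X-H=\Xi-Q$ for all large $t$, and $Q(t)/t\to0$. As in the proof of Theorem 4.1, it follows that $Y(H)=\E f(\tilde x)$, where
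\[
\tilde x=\frac{e^{-Q(0)}}{\int_{-\infty}^0e^{\Xi(s)-Q(s)}\,\dd s}.
\]
Write $\bar x=\bar x(0)$ and $\tilde x=\bar x(1+P)$, and set
\[
\zeta(s)=\frac{e^{-Q(s)}}{\E e^{-Q(0)}}-1,\qquad \Lambda(s)=\bar x\,e^{\Xi(s)},\qquad \bar\zeta=\int_{-\infty}^0\zeta(s)\Lambda(s)\,\dd s.
\]
Then
\begin{equation}\label{P}
P=\frac{\zeta(0)-\bar\zeta}{1+\bar\zeta}=\zeta(0)-\bar\zeta-\bar\zeta P.
\end{equation}
The function $\Lambda$ is a probability density on $(-\infty,0]$ that depends only on $B$. The process $\zeta$ is centred and independent of $B$. We have $\E\zeta(0)^2=1/[\vartheta(\vartheta+2)]\sim\eta^2$, and $\|\zeta(0)\|_p=O(\eta)$ for each $p\ge1$. Jensen's inequality gives $\|\bar\zeta\|_p=O(\eta)$ and $\|(1+\bar\zeta)^{-1}\|_p=O(1)$. Hence $\|P\|_p=O(\eta)$.

We claim that $\|\bar\zeta\|_p=o(\eta)$. Fix $t>0$. The variable $H(t)-Z(t)$ is independent of $Q(0)$, and it differs from $Q(t)$ by at most $Q(0)\mathbf 1_{\{Z(t)<Q(0)\}}$. Since $Z(t)\to g_0t$ in probability, this gives $\E[\zeta(0)\zeta(t)]=o(\eta^2)$. Now
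\[
\E\bar\zeta^2=\E\iint\E[\zeta(s)\zeta(s')]\,\Lambda(s)\Lambda(s')\,\dd s\,\dd s'.
\]
As $g\to g_0$, the density $\Lambda(s)\Lambda(s')$ on $\Omega\times(-\infty,0]^2$ converges pointwise to a probability density, hence in $L^1$. Bounded convergence gives $\|\bar\zeta\|_2=o(\eta)$, and interpolation proves the claim.

By \eqref{mom},
\[
g^2-Y(H)=\E[\bar x^2P^2]-\E[\bar x(m-2\bar x)P].
\]
Since $\E[\zeta(0)-\bar\zeta\mid B]=0$, relation \eqref{P} and H\"older's inequality show that the second term is $o(\eta^2)$. The first equals $\E\bar x^2\,\E\zeta(0)^2+o(\eta^2)$. Thus
\[
g^2-Y(H)\sim g_0(g_0+D)\eta^2.
\]

\emph{Step 2: no strategy does better.} Take a sequence $\sigma\to0$ along which $(g^2-Y_0)/\eta^2$ tends to its lower limit. For each $\sigma$ choose $H\in\mathcal H_0$ and $T\ge1/\sigma$ with $d\le g^2-Y_0+\eta^3$. By Step 1, $d=O(\eta^2)$, so Lemma 4.1 applies. By \eqref{Ud}, the laws of $U/\eta$ are tight. Let $\varpi$ be a subsequential limit. Fatou's lemma and \eqref{Ud} give
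\[
\liminf_{\sigma\to0}\frac{g^2-Y_0}{\eta^2}\ge g_0(g_0+D)\int y^2\,\varpi(\dd y).
\]
Let $\varphi\in C_c^\infty$ be nonnegative, and put $F_\eta(y)=\int_{-\infty}^{y/\eta}\varphi(v)\,\dd v$. By \eqref{scale} and dominated convergence, $(\eta/g_0)(\mathcal AF_\eta)(\eta y)$ converges uniformly in $y$ to
\[
\varphi(y)+\frac1{\Gamma(-\beta)}\int_0^\infty\!\!\int_0^v[\varphi(y+v')-\varphi(y)]\,\dd v'\,\frac{\dd v}{v^{1+\beta}}=\mathcal B\varphi(y).
\]
Apply \eqref{AF} to $F_\eta$ and multiply by $\eta/g_0$. In the limit we get $\int\mathcal B\varphi\,\dd\varpi\ge0$. Lemma 4.2 now gives $\int y^2\,\varpi(\dd y)\ge1$, which completes the proof.
\end{proof}

\section{Numerical Examples}

The values below come from evaluating the formulas, not from simulation. As in \cite{DZ}, we take $a=1.5$, $b=0.1$ and $\tau^2=0.01$.

\subsection*{(1) Weak Restocking}

The baseline of \cite{DZ} has $\beta=0.7$, $\lambda=1$ and $\sigma=0.005$. Then
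\[
\kappa_\infty\le D+\tfrac12\sigma^2\Gamma(1.3)<0.0051,\qquad A>1.49.
\]
So Theorem 4.1(iii) applies, and the effort $h^*\approx0.75$ found there is optimal among all timetables.

\subsection*{(2) Moderate Restocking}

Let $\beta=1/2$, $\lambda=1$ and $\sigma=0.2$. Then $A_0\approx1.5508$ and $\mu_0\approx0.3545$. The alternating Taylor bounds for the logarithm give $0.0197<\kappa_\infty<0.0204$. The hypotheses of Theorem 4.1 therefore hold at every level $r$. Table 1 shows the two extreme levels.

\begin{table}[h!]
\centering
\caption{Optimal policies for $\beta=1/2$, $\lambda=1$, $\sigma=0.2$.}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Record & Continuous effort & Pulse at a restocking & Yield\\
\hline
None & $0.768$ & none & between $5.89$ and $5.90$\\
\hline
Complete & $0.421$ & the amount added & $6.01$\\
\hline
\end{tabular}
\end{table}

\subsection*{(3) Rare and Large Restocking}

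Fix $\beta<1$, and let $\sigma,\lambda\to0$ with $\mu_0$ held at a value in $(0,a-D)$. Then $\int j\,\dd\nu=O(\sigma^\beta)$, so $A\to a-D$ and $A_0\to a-D+\mu_0$. Eventually $\mu_0\le A_0/2$, and Theorem 4.1(i) gives
\[
\frac{Y_0}{A^2/(4b)}\to\Big(1+\frac{\mu_0}{a-D}\Big)^2.
\]
The record can thus multiply the best constant-effort yield by a factor arbitrarily close to $4$.

\section{Analysis and Conclusions}

\subsection*{(1) Recorded and Unrecorded Noise}

Under the hypotheses for equality in Theorem 4.1, the optimal yield is $(m-\kappa_r)^2/(4b)$. Recorded restocking contributes its full mean rate to growth. Unrecorded noise contributes only its logarithmic rate, and varying the effort in time recovers none of the difference.

\subsection*{(2) The Role of $(\beta,\lambda)$}

If $\mu_0\le A_0/2$, then $Y_0$ depends on $(\sigma,\beta,\lambda)$ only through $m$. In this range, a manager who uses the record obtains the same yield from frequent small releases as from rare large ones with the same mean growth rate. Under constant effort the two generally differ.

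For $\sigma>0$ and $\beta\ge1$ some loss is unavoidable. For $1<\beta<2$ and $a>D$, it is of order $\sigma^{2\beta/(\beta-1)}$ as $\sigma\to0$, and its leading term does not involve $\lambda$. Constant effort falls short of the same bound by a quantity of order $\sigma^2$.

Two problems remain open. First, we have not determined $Y_0$ exactly when $\mu_0>A_0/2$. Second, the constant $60$ comes from the estimates in Lemma 3.1 and has not been optimized. When $\sigma>0$ and $0<A<60\kappa_\infty$, our theorems give the bounds $A^2/(4b)\le Y_\infty\le A_0^2/(4b)$, but do not decide whether a timetable can beat constant effort.

\end{document}
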